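# Large Stepsize Steepest Descent for Logistic Loss: Acceleration Characterizes Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, *gradient descent* (GD) minimizes the logistic loss with every constant stepsize, and a stepsize proportional to the budget $T$ improves the loss from $1/T$ to $1/T^2$. We ask which other norms give *steepest descent* these properties. In dimension at least three, none does. For every non-Euclidean norm, we construct a separable dataset of at most $14$ samples on which steepest descent, started from zero with any sufficiently large stepsize $\eta$, has loss $\Omega(\eta)$ forever. On this dataset, no constant stepsize beats the rate $1/T$. In the plane, the two properties hold exactly for the smooth norms. We also show that *error feedback* restores the $O(1/T^2)$ loss for every norm.

## 1 Introduction

Many optimizers differ from *gradient descent* (GD) mainly in the norm that measures a step. Given a norm $\|\cdot\|$ on $\mathbb R^d$, constant-stepsize *steepest descent* is

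$$
w_{t+1}:=w_t+\eta v_t,\qquad v_t\in\arg\min_v\ \langle\nabla L(w_t),v\rangle+\tfrac12\|v\|^2,\qquad w_0:=0. \tag{SD}
$$

We call a norm *Euclidean* if it comes from an inner product. Then (SD) is GD in suitable coordinates. The $\ell_1$, $\ell_\infty$ and spectral norms give greedy coordinate descent, scaled sign descent and spectral descent. These underlie boosting, Adam and Muon (Telgarsky, 2013; Bernstein and Newhouse, 2024).

We study (SD) for logistic regression, with the labels absorbed into the features:

$$
L(w):=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle),\qquad \ell(z):=\ln(1+e^{-z}). \tag{1}
$$

For separable data, Wu et al. (2024) proved that GD stops oscillating within $O(\eta)$ steps, however large $\eta$ is. They deduced that $\eta=\Theta(T)$ gives loss $\tilde O(1/T^2)$ after $T$ steps. Their assumptions, bounded features and a margin, make sense in any norm, and the small-stepsize theory does extend to every norm (Gunasekar et al., 2018). So it is natural to ask *for which norms a large stepsize is safe, and for which it accelerates.* We give a complete answer.

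1. **Three or more dimensions.** For every non-Euclidean norm, there is one separable dataset on which (SD) oscillates forever at all large stepsizes (Theorem 1). This includes $\ell_p$ for every $p\ne2$.
2. **Nonsmooth norms.** For coordinate, sign and spectral descent, two samples with margin $1/5$ already cause this for every $\eta\ge200$ (Theorem 2).
3. **Two dimensions.** For every smooth norm on the plane, the oscillation ends in $O(\eta)$ steps (Theorem 3). So the dimension condition in Theorem 1 is sharp.

Convergence at every stepsize and acceleration are therefore equivalent properties of a norm. For $d\ge3$, each of them characterizes inner product spaces (Corollary 4).

We add two positive results.

- **Error feedback.** If the unused part of each gradient is carried to the next step, then steepest descent in any norm attains loss $O(1/T^2)$ (Theorem 5).
- **Nearly Euclidean norms.** Plain (SD) accelerates when its relative deviation from GD is at most a quarter of the margin (Proposition 6).

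**Scope and limitations.** Our negative results concern worst-case data. For smooth norms, the margin and stepsize threshold in Theorem 1 depend on the norm, and we do not quantify them. Proposition 6 shows that the margin must shrink as the method approaches GD.

### 1.1 Related Works

**Large stepsizes on separable data.** Wu et al. (2023) proved convergence of GD at every stepsize for non-degenerate data, and Wu et al. (2024) proved acceleration. Tyurin (2025) identified the limit $\eta\to\infty$ as a batch perceptron, and Bao et al. (2025) treated Fenchel–Young losses. The length of the oscillatory phase is now known to be bounded in $\eta$ when $d=2$ (Crawshaw and Liu, 2026), and polylogarithmic in $\eta$ in any fixed dimension (Gong and Li, 2026; Wen et al., 2026). On a fixed dataset, GD reaches any target loss in a fixed number of sufficiently large steps (Musat and Boumal, 2026). All of these results are Euclidean. We show that for $d\ge3$ they extend to no other norm.

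**Non-Euclidean descent.** Telgarsky (2013), Gunasekar et al. (2018) and Vaswani et al. (2026) analyze steepest descent on separable data under stepsize restrictions. Islamov et al. (2026) observe that non-Euclidean descent, like GD, trains neural networks at the *edge of stability* (EoS); see also Zaika and Shumaylov (2026). Our question is whether the EoS phase ends.

**Cycles and counterexamples.** GD can cycle on non-separable data (Meng et al., 2024). The closest negative results are counterexamples for sign updates (Karimireddy et al., 2019) and Muon (Parshakova et al., 2026), on nonsmooth or stochastic convex problems. They exploit a linear functional that the updates conserve, and Theorem 2 adapts this idea to separable logistic regression. Smooth norms need a different mechanism, which is our main technical contribution.

Three ingredients of that construction have precedents. Goujaud et al. (2023) rule out acceleration by building an objective around a prescribed cycle. Fisher and Fuller (1958) stabilize linear systems with gains of decreasing size. Wen et al. (2026) use an extra sample to reach a prescribed state from zero.

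## 2 Steepest Descent for Logistic Regression

Let $\|\cdot\|_*$ be the dual norm, and define the duality map

$$
\Phi(u):=\{v:\ \langle u,v\rangle=\|u\|_*^2=\|v\|^2\}.
$$

Then (SD) chooses $v_t\in\Phi(-\nabla L(w_t))$. All our statements hold for every way of breaking ties. A norm is *smooth* if it is differentiable away from zero. Equivalently, its dual is strictly convex.

**Assumption 1 (Bounded and separable data).** There are $\gamma>0$ and $w_*$ with $\|w_*\|=1$ such that $\|x_i\|_*\le1$ and $\langle x_i,w_*\rangle\ge\gamma$ for all $i$.

**Theorem 1 (A permanent EoS phase).** *Let $d\ge3$, and let $\|\cdot\|$ be any non-Euclidean norm on $\mathbb R^d$. There are a dataset of at most $14$ samples satisfying Assumption 1 and constants $c,\eta_0>0$ such that (SD) obeys*

$$
\min_i\langle x_i,w_t\rangle\le-c\eta\qquad\text{for all }\eta\ge\eta_0\text{ and all }t\ge1 .
$$

*In particular, no iterate separates the data, and $L(w_t)\ge c\eta/14$ for all $t\geq 1$.*

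Appendix A contains the proof. The dataset does not depend on $\eta$. On the same dataset, GD reaches any target loss in a bounded number of steps once $\eta$ is large (Musat and Boumal, 2026).

**Coordinate, sign and spectral descent.** For nonsmooth norms, the dataset and the constants are explicit. The proof is in Appendix B.

**Theorem 2 (Nonsmooth norms).** *Suppose that the norm is not smooth, so that there are $a$ and $b\ne0$ with $\|a+sb\|_*=1$ for all $|s|\le1$. For $0<\gamma\le1/5$, consider the bounded and separable dataset*

$$
x_1=a+\gamma b,\qquad x_2=-a/2+\gamma b .
$$

*For all $\eta\ge200$ and $t\ge1$, we have $\min_i\langle x_i,w_t\rangle\le-\eta/32$ and $L(w_t)\ge\eta/64$.*

For $\ell_1$, take $a=-e_1$ and $b=e_2$. For $\ell_\infty$, take $a=(e_1+e_2)/2$ and $b=(e_1-e_2)/2$. For the spectral norm, put the latter two vectors on the diagonal. Each of these datasets has margin $\gamma$. Up to scaling, the first one with $\gamma=0.1$ is the toy dataset on which Wu et al. (2024, Figure 1) illustrate the benefit of large stepsizes for GD.

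**The plane.** In two dimensions, nonsmoothness is the only obstruction. The proof is in Appendix C.

**Theorem 3 (Phase transition in the plane).** *Let the norm be smooth, let $d=2$, and suppose Assumption 1 holds. There is $C$, depending only on the norm and the data, such that for every $\eta\ge1$, some $s\le C\eta$ satisfies $L(w_s)\le1/\eta$.*

The three theorems classify all norms, as we verify in Appendix D.

**Corollary 4 (Which norms accelerate).** *Consider (SD) for (1).*

- *Suppose that the norm is Euclidean, or that $d=2$ and the norm is smooth. On every dataset satisfying Assumption 1, $L(w_t)\to0$ for every $\eta>0$, and a stepsize $\eta=\Theta(T)$ gives $L(w_T)=O(1/T^2)$.*
- *For every other norm, there is a dataset satisfying Assumption 1 on which the loss stays bounded away from zero for all large $\eta$. Moreover, there is $c_0>0$ such that $L(w_T)\ge c_0/T$ for all $\eta>0$ and $T\ge1$.*

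The lower bound of Wu et al. (2024, Theorem 3) has the same form, but applies only to runs with monotone loss. Here it applies to every constant stepsize, even one tuned to the dataset and the budget.

**A proof technique.** For a smooth non-Euclidean norm, a theorem of Kakutani provides three nearly equal gradients $u_1,u_2,u_3$ that lie in a plane, while their directions $v_j=\Phi(u_j)$ span three dimensions. This cannot happen for GD. We combine these vectors with the following template.

| position $y$ | $-7$ | $-6$ | $-3$ | $-1$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|
| step $s(y)$ | $9$ | $7$ | $6$ | $5$ | $-2$ | $-5$ | $-9$ | $-11$ |
| color $j(y)$ | $2$ | $1$ | $1$ | $3$ | $1$ | $3$ | $2$ | $1$ |

The step is strictly decreasing in $y$, so $y\mapsto y+s(y)$ is GD on a convex function of one variable. It has the cycle

$$
-1\to4\to-7\to2\to-3\to3\to-6\to1\to-1 .
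$$

*The steps of each color sum to zero.* Hence the cycle still closes when $s(y)$ is replaced by the vector $s(y)v_{j(y)}$. Since the $u_j$ are nearly equal, eight samples can produce the required gradients. The resulting orbit jumps back and forth across a narrow cone of separators.

GD would drift away from the apex of this cone until the cone is wide enough to catch it. To prevent this, we add three samples, each of which lengthens or shortens one step of one color. Because the $v_j$ span three dimensions, these corrections can cancel drift in every direction. Three more samples carry the iterate from zero to the cycle.

## 3 Error Feedback and Nearly Euclidean Norms

In this section, Assumption 1 is taken with respect to $\|\cdot\|_2$. Both results are proved in Appendix E.

**Error feedback.** Rescale the norm so that $\|\cdot\|_2\le\|\cdot\|\le D\|\cdot\|_2$, and put $\delta:=1/(2D^2)$. For coordinate and sign descent, $D^2=d$. Error feedback (Seide et al., 2014; Karimireddy et al., 2019) starts from $w_0=\xi_0=0$ and iterates

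$$
w_{t+1}-w_t\in\Phi\big(\xi_t-\eta\nabla L(w_t)\big),\qquad
\xi_{t+1}:=\xi_t-\eta\nabla L(w_t)-(w_{t+1}-w_t). \tag{EF}
$$

The updates keep their form. For example, with $\ell_1$, one coordinate changes per step when there are no ties.

**Theorem 5 (Acceleration in every norm).** *Let $T\ge3200\,n/(\gamma\delta)^2$ and $\eta:=(\gamma\delta)^2T/3200$. Then (EF) satisfies*

$$
L(w_T)\le\frac{512}{\gamma^2\eta T}=O\Big(\frac1{\gamma^4\delta^2T^2}\Big).
$$

**Nearly Euclidean norms.** No correction is needed when the margin dominates the deviation from GD.

**Proposition 6.** *Suppose that $\|v-u\|_2\le(\gamma/4)\|u\|_2$ whenever $v\in\Phi(u)$. Let $T\ge600n/\gamma^2$ and $\eta:=\gamma^2T/600$. Then (SD) satisfies $L(w_T)\le32/(\gamma^2\eta T)$.*

For $\ell_p$ in fixed dimension, the margin of any dataset as in Theorem 1 must therefore vanish as $p\to2$.

## 4 Conclusion

We have determined the norms for which steepest descent on separable logistic regression tolerates, and benefits from, arbitrarily large stepsizes. Beyond the plane, they are exactly the Euclidean norms. For any other norm, a constant number of samples makes the EoS phase permanent, and error feedback removes the obstruction. It remains open to find the largest margin at which a given smooth norm can fail, and to classify normalized steepest descent.

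## Appendix A. Proof of Theorem 1

In all appendices, we write

$$
g(z):=\frac1{1+e^z},\qquad G(w):=\frac1n\sum_ig(\langle x_i,w\rangle),\qquad r_t:=-\nabla L(w_t).
$$

The map $\Phi$ is the subdifferential of $\frac12\|\cdot\|_*^2$. It has nonempty compact convex values and a closed graph, and $\Phi(cu)=c\Phi(u)$ for all real $c$. Call $u$ *regular* if $\Phi(u)$ is a single point. We use four facts.

- **(F1)** Almost every $u$ is regular (Rockafellar, 1970, Theorem 25.5).
- **(F2)** If $u$ is regular, $u_k\to u$ and $v_k\in\Phi(u_k)$, then $v_k\to\Phi(u)$. This follows from the closed graph.
- **(F3)** If $\|u\|_*=\|u'\|_*=1$ and $v'\in\Phi(u')$, then $1-\|u-u'\|_*\le\langle u,v'\rangle\le1$. Equality on the right means that $v'\in\Phi(u)$.
- **(F4)** If $\|\cdot\|_*$ is strictly convex, then $\Phi(u)\cap\Phi(u')=\emptyset$ for $u\ne u'$. Indeed, a common element forces $\|u+u'\|_*=2\|u\|_*=2\|u'\|_*$.

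**Reductions.** By Theorem 2, we may assume that $\|\cdot\|_*$ is strictly convex. A non-Euclidean norm violates the parallelogram law (Jordan and von Neumann, 1935). So $\|\cdot\|_*$ is non-Euclidean on some three-dimensional subspace $V$, and we place the data in $V$. If $u\in V$ and $v\in\Phi(u)$, then the restriction of $\langle\cdot,v\rangle$ to $V$ belongs to the duality map of $V$ at $u$. The restricted iterates thus form a run of (SD) in the dual of $V$, with the same margins. We may therefore assume that $d=3$.

We construct separable $x_1,\dots,x_{14}$, with no constraint on their size, and analyze

$$
\omega_{t+1}\in\omega_t+\Phi\Big(\sum_ig(\kappa\langle x_i,\omega_t\rangle)\,x_i\Big),\qquad\omega_0=0. \tag{2}
$$

For any $c>0$, (SD) on the data $cx_i$ is (2) with $w_t=(\eta c/14)\omega_t$ and $\kappa=\eta c^2/14$. It suffices to bound $\min_i\langle x_i,\omega_t\rangle$ above by a negative constant for all $t\ge1$ and all large $\kappa$.

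### A.1 Three Gradients in a Plane

Kakutani (1939) proved that *a three-dimensional real normed space is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.* We need a local consequence.

**Lemma 7.** *For every $\theta\in(0,1)$, there are regular $u_1,u_2,u_3$ of unit dual norm, at pairwise distances at most $\theta$, such that $u_3=\alpha_1u_1+\alpha_2u_2$ with $\alpha_1,\alpha_2>0$, and the vectors $v_j:=\Phi(u_j)$ are linearly independent.*

*Proof.* Suppose not. By (F1) and Fubini's theorem, regular vectors are dense in almost every two-dimensional subspace $Q$. Fix such a $Q$, and an open arc of its unit circle with diameter at most $\theta$.

Any two regular points of the arc have independent images, by (F3) and (F4). Any three have dependent images, by our supposition. So the images of the regular points of the arc span a plane. Overlapping open arcs share at least two regular points, and hence give the same plane. Going around the circle, we find $q$ with $\|q\|_*=1$ and $\langle q,\Phi(u)\rangle=0$ for all regular $u\in Q$.

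For regular unit $u\in Q$ and real $t$, we get $\|u+tq\|_*\ge\langle u+tq,\Phi(u)\rangle=1$. By density and homogeneity,

$$
\|u+tq\|_*\ge\|u\|_*\qquad\text{for all }u\in Q,\ t\in\mathbb R .
$$

By compactness, such a $q$ then exists for every two-dimensional $Q$. The inequality says that $q\notin Q$ and that the projection onto $Q$ along $q$ has norm one. Kakutani's theorem gives a contradiction. ∎

Fix these vectors, with $\theta$ a small absolute constant determined in Lemma 8. The notation $O(\theta)$ hides only absolute constants. Put $M_{ij}:=\langle u_i,v_j\rangle$. By (F3), $M_{ii}=1$ and $1-\theta\le M_{ij}<1$ for $i\ne j$. Since $\alpha_1M_{13}+\alpha_2M_{23}=1$, we have $\alpha_1+\alpha_2=1+O(\theta)$. Define

$$
\Delta:=1-M_{12}M_{21}\in(0,1),\qquad
\lambda_1:=\frac{M_{13}-M_{12}M_{23}}\Delta,\qquad
\lambda_2:=\frac{M_{23}-M_{21}M_{13}}\Delta .
$$

The relation $u_3=\alpha_1u_1+\alpha_2u_2$ gives

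$$
\alpha_1\Delta\lambda_1=1-M_{32}M_{23}>0,\qquad \alpha_2\Delta\lambda_2=1-M_{31}M_{13}>0.
$$

So $\lambda_1,\lambda_2>0$. The *axis*

$$
z:=v_3-\lambda_1v_1-\lambda_2v_2
$$

satisfies $\langle u_i,z\rangle=0$ for all $i$, and $(v_1,v_2,z)$ is a basis. Let $P:=\operatorname{span}(v_1,v_2)$. Let the *height* $f$ be the functional that vanishes on $P$ and has $\langle f,z\rangle=1$.

Finally, put $\bar v_1:=v_1$, $\bar v_2:=v_2$ and $\bar v_3:=v_3-z$. These vectors lie in $P$, and $\langle u_i,\bar v_j\rangle=M_{ij}$.

### A.2 The Cycle

Using the template in Section 2, define points of $P$ by

$$
p_{-1}:=-v_1,\qquad p_{y+s(y)}:=p_y+s(y)\bar v_{j(y)} .
$$

This is consistent because the steps of each color sum to zero. We have $\langle u_i,p_y\rangle=y+O(\theta)$.

The *control positions* are $y_1:=1$, $y_2:=3$ and $y_3:=-1$, so that $y_j$ has color $j$. Their gains are

$$
\rho_1:=\theta,\qquad\rho_2:=\theta/4,\qquad\rho_3:=\Delta\theta/8 .
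$$

Set $\rho(y_j):=\rho_j$, and $\rho(y):=0$ at the other positions. Let $\sigma(y):=-\operatorname{sign}(y)$. Let $y'$ be the next position from $y$ toward zero. For $y=\pm1$, we put $y':=0$ and read all terms involving $y'$ as zero.

A *state* is a pair $(p,h)\in P\times\mathbb R$. A *hinge* is a pair $(a,m)$ with $a\in\operatorname{span}(u_1,u_2)$ and $m\in P$. Its *value* at a state is $\langle a,p-hm\rangle$. We attach eleven hinges to the positions. Writing $\sigma=\sigma(y)$:

- Every position $y$ has a *main hinge*,
$$
a=\big(s(y)-\sigma\rho(y)\big)u_{j(y)}-\big(s(y')+\sigma\rho(y')\big)u_{j(y')},\qquad m=(y+\sigma/2)v_1 .
$$
- Every control position $y$ also has a *control hinge*, $a=2\sigma\rho(y)u_{j(y)}$ and $m=p_y$.

Put $\pi_i:=\langle u_i,p_{y_i}\rangle$. The *errors* of a state relative to position $y$ are

$$
Y_i:=\langle u_i,p-p_y\rangle-\pi_i(h-1)\quad(i=1,2,3),\qquad Z:=Y_2-M_{21}Y_1 .
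$$

The state is *near $y$* if

$$
|Y_1|\le7\theta,\qquad|Z|\le11\theta,\qquad|h-1|\le41\theta. \tag{3}
$$

These states form a compact set, because $\Delta>0$.

**Lemma 8 (Signs of the hinges).** *If $\theta$ is a small enough absolute constant, the following hold.*

1. *Every hinge is positive at the state $(0,1)$. If it is attached to $k$, then $\sigma(k)\langle a,v_i\rangle>0$ for $i=1,2$.*
2. *At states near $y$, all hinge values are bounded away from zero, except possibly that of the control hinge of $y$. Among them, the negative ones belong to the main hinge of $y$ and to the hinges attached strictly between $0$ and $y$. The vectors $a$ of these hinges sum to $\big(s(y)-\sigma(y)\rho(y)\big)u_{j(y)}$.*

*Proof.* Near $y$, we have $h=1+O(\theta)$ and $\langle u_i,p\rangle=y+O(\theta)$ for all $i$. The same holds at $(0,1)$ with $y=0$. So the main and control hinges of a position $k$ have the values

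$$
\big(s(k)-s(k')\big)\big(y-k-\sigma(k)/2\big)+O(\theta)
\qquad\text{and}\qquad
2\sigma(k)\rho(k)\big(y-k+O(\theta)\big).
$$

Likewise, $\langle a,v_i\rangle$ equals $s(k)-s(k')+O(\theta)$ and $2\sigma(k)\rho(k)(1+O(\theta))$, respectively. By the template, $s(k)-s(k')$ is a nonzero integer with sign $\sigma(k)$. All the claims about signs follow. The sum in the second claim telescopes. ∎

The errors satisfy

$$
Y_3=\alpha_1Y_1+\alpha_2Y_2+K(h-1),\qquad K:=\alpha_1\pi_1+\alpha_2\pi_2-\pi_3. \tag{4}
$$

Since $(\pi_1,\pi_2,\pi_3)=(1,3,-1)+O(\theta)$, we may also assume that $K\ge1$, $\alpha_1+\alpha_2\le2$ and $41\theta\le1/2$.

### A.3 From Zero to the Cycle

By (F1) and (F2), there is a regular $u_0$ near $u_3$ such that $u_0$ is positive on $v_1$, $v_2$ and $z$, and $\Phi(u_0)$ has positive coordinates in this basis. Rescale $u_0$ so that

$$
\Phi(u_0)=\mu_1v_1+\mu_2v_2+z,\qquad\mu_1,\mu_2>0 .
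$$

For small $\beta>0$, define

$$
b_0:=2u_0+\beta u_1,\qquad b_1:=-\beta(u_1-M_{12}u_2),\qquad b_2:=-\beta M_{12}u_2 .
$$

At a point $c_1v_1+c_2v_2+z$, the margins of $b_1$ and $b_2$ are $-\beta\Delta c_1$ and $-\beta M_{12}(M_{21}c_1+c_2)$.

Define a path $o_1,\dots,o_N$ as follows. Start at $o_1:=\Phi(u_0)$. Take steps $-\beta v_1=\Phi(b_1+b_2)$ until $c_1<0$. Then take steps $-\beta M_{12}v_2=\Phi(b_2)$ until $M_{21}c_1+c_2<0$. We exclude the countably many $\beta$ for which one of these two quantities vanishes on the path.

Along the path, $c_1,c_2\ge-\beta$. Hence $\langle b_0,o_k\rangle\ge2\langle u_0,z\rangle-O(\beta)>0$. For small $\beta$, we obtain:

- **(L1)** All margins $\langle b_i,o_k\rangle$ are nonzero, and they are positive for $k=N$. For $k<N$, the $b_i$ with negative margin include $b_2$ and exclude $b_0$. Their sum is regular, and $\Phi$ maps it to $o_{k+1}-o_k$.
- **(L2)** Every $o_k$ has height one, and $o_N=z+O(\beta)$. For $k<N$, the vector $o_k-o_N$ is a nonzero nonnegative combination of $v_1$ and $v_2$.

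**The dataset.** For small $\varepsilon>0$, put $\omega^\circ:=o_N+\varepsilon v_1$. Turn each of the eleven hinges $(a,m)$ into the sample

$$
x:=\varepsilon\big(a-\langle a,\omega^\circ+\varepsilon m\rangle f\big).
$$

Every point can be written uniquely as $\omega=h\omega^\circ+\varepsilon p$ with $p\in P$, and we identify it with the state $(p,h)$. Then $h=\langle f,\omega\rangle$, and

$$
\langle x,\omega\rangle=\varepsilon^2\langle a,p-hm\rangle. \tag{5}
$$

Let $S_+$ and $S_-$ be the sums of the hinge samples attached to positions with $\sigma=+1$ and $\sigma=-1$. The remaining three samples, the *launch samples*, are

$$
b_0-S_+,\qquad b_1,\qquad b_2-S_- .
$$

The fourteen samples sum to $2u_0$. For small $\varepsilon$, all of them have positive margin at $\omega^\circ$, by (5), Lemma 8 and (L1). So the dataset is separable.

**Lemma 9 (Reaching the cycle).** *Fix $\beta$ as above and a small enough $\varepsilon$. As $\kappa\to\infty$, we have $\omega_k\to o_k$ for $1\le k\le N$, uniformly over tie-breaking.*

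*Proof.* At $\omega_0=0$, the argument of $\Phi$ in (2) is $u_0$. So $\omega_1=o_1$.

For $k<N$, a hinge sample has $\langle x,o_k\rangle/\varepsilon=\langle a,o_k-o_N\rangle+O(\varepsilon)$. By (L2) and Lemma 8, this is nonzero with sign $\sigma$. The launch samples have the signs in (L1), since $S_\pm=O(\varepsilon)$.

The misclassified hinge samples thus sum to $S_-$, which cancels the correction to $b_2$. So the misclassified samples at $o_k$ sum exactly to the regular vector in (L1). The claim follows by induction from (F2). ∎

The endpoint $o_N$ is the state $(p_{-1},1)$. Its errors relative to position $-1$ are zero.

### A.4 Stability of the Cycle

Below, $o(1)$ denotes a quantity that can be made as small as desired by choosing first $\beta$ small, then $\varepsilon$ small, and then any sufficiently large $\kappa$. It is uniform over tie-breaking and over states satisfying (3).

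**Lemma 10 (One step).** *Take one step of (2) from a state near $y$, and let $j=j(y)$. Put*

$$
c:=-\rho(y)\tanh\big(\kappa\varepsilon^2\rho(y)Y_j\big).
$$

*The new state, with errors measured relative to $y+s(y)$, satisfies*

$$
Y_i^+=Y_i+cM_{ij}+o(1),\qquad h^+=h+\varepsilon\big((s(y)+c)\mathbf 1[j=3]+o(1)\big).
$$

*Proof.* The states in (3) are bounded and have $h\ge1/2$. So for small $\varepsilon$, the launch samples have margins bounded below by a positive constant. Their contribution vanishes as $\kappa\to\infty$.

Each hinge sample is $\varepsilon(a+o(1))$, because $\langle a,z\rangle=0$ and $\omega^\circ=z+o(1)$. By (5) and Lemma 8, the hinges other than the control hinge of $y$ contribute $\varepsilon\big((s(y)-\sigma\rho(y))u_j+o(1)\big)$.

The control hinge, if present, has value $2\sigma\rho(y)Y_j$. Since $2g(t)=1-\tanh(t/2)$, it contributes $\varepsilon\big((\sigma\rho(y)+c)u_j+o(1)\big)$.

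The argument of $\Phi$ is therefore $\varepsilon(s(y)+c)(u_j+o(1))$, where $1\le|s(y)+c|\le12$. By homogeneity and (F2),

$$
\omega^+-\omega=\varepsilon\big((s(y)+c)v_j+o(1)\big).
$$

Applying $f$ gives the formula for $h^+$. Since $\omega^\circ=z+o(1)$, we also get $p^+-p=(s(y)+c)\bar v_j+o(1)$. Subtracting $p_{y+s(y)}-p_y=s(y)\bar v_j$ gives the formula for $Y_i^+$. ∎

**Lemma 11 (An invariant box).** *For suitable $\beta,\varepsilon$ and all large $\kappa$, the following holds. Suppose that the errors relative to position $-1$ satisfy*

$$
|Y_1|\le5\theta,\qquad|Z|\le10\theta,\qquad|h-1|\le40\theta. \tag{6}
$$

*Then the next eight states are near the successive positions of the cycle, and the eighth satisfies (6) again.*

*Proof.* Choose the parameters so that the $o(1)$ terms accumulated over eight steps total at most $\rho_3/2$ for each of $Y_1$, $Z$ and $h/\varepsilon$. Also take $12\varepsilon\le\theta$.

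Each control position is visited once per period. Let $c_j\in[-\rho_j,\rho_j]$ be the correction made at $y_j$. By induction and Lemma 10, at any time within the period, $Y_1$ has moved by at most $2\theta$, and each of $Z$ and $h$ by at most $\theta$. So (3) holds throughout.

The steps of color 3 sum to zero. Hence the changes over the full period are

$$
\begin{aligned}
Y_1&:\quad c_1+M_{12}c_2+M_{13}c_3+o(1),\\
Z&:\quad \Delta c_2+(M_{23}-M_{21}M_{13})c_3+o(1),\\
h&:\quad \varepsilon\,(c_3+o(1)).
\end{aligned}
$$

For large $\kappa$, if $Y_j\ge\theta$ at the visit to $y_j$, then $c_j\le-0.9\rho_j$. We now check the three upper faces of the box. The lower faces are symmetric.

- Suppose $Y_1\ge3\theta$ initially. Then $Y_1\ge\theta$ at $y_1$. So $Y_1$ changes by at most $-0.9\rho_1+\rho_2+1.5\rho_3<0$.
- Suppose $Z\ge9\theta$ initially. Then $Y_2=Z+M_{21}Y_1\ge8\theta-7\theta$ at $y_2$. So $Z$ changes by at most $-0.9\Delta\rho_2+1.5\rho_3<0$.
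- Suppose $h-1\ge39\theta$ initially. By (3), $|Y_1|,|Y_2|\le18\theta$. Then (4) gives $Y_3\ge38\theta-36\theta$ at $y_3$. So $h$ changes by at most $-0.4\varepsilon\rho_3<0$.

In these cases, the coordinate moves inward, by less than the width of the box. In all other cases, it is too far from the face to cross it in one period. ∎

*Proof of Theorem 1.* Fix $\beta$ and $\varepsilon$ as in Lemmas 9 and 11, and let $\kappa$ be large. For $1\le t<N$, the margin of $b_2-S_-$ is below a negative constant, by Lemma 9 and (L1).

The state $\omega_N$ satisfies (6). By Lemma 11, every later state is near a position of the cycle. By Lemma 8 and (5), the main hinge sample of that position has margin below a negative constant. Neither constant depends on $t$ or $\kappa$. ∎

## Appendix B. Proof of Theorem 2

The vectors $a$ and $b$ are linearly independent. Any $w$ with $\langle a,w\rangle=0<\langle b,w\rangle$ separates the data. Also, $\|x_1\|_*=1$ and $\|x_2\|_*=1/2$.

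Let $|B|<|A|$ and $v\in\Phi(Aa+Bb)$. We claim that

$$
\langle a,v\rangle=A,\qquad\langle b,v\rangle=0. \tag{7}
$$

By homogeneity, take $A=1$, so that $\|v\|=1$. The affine function $s\mapsto\langle a+sb,v\rangle$ is at most one on $[-1,1]$ and equals one at the interior point $B$. It is therefore constant, which proves (7).

Put $N:=\eta/2\ge100$. Suppose that $\langle b,w_t\rangle=0$, and write $y=\langle a,w_t\rangle$. Then

$$
2r_t=F(y)\,a+\gamma\big(g(y)+g(-y/2)\big)b,\qquad F(y):=g(y)-\tfrac12g(-y/2).
$$

Let $E(y):=g(y)+\frac12g(y/2)$, a decreasing function. Then $F(y)=-\frac12+E(y)=1-E(-y)$, and $E(y)\le1/100$ for $y\ge N/8$.

The hypothesis of (7) holds at $y=0$, since $\gamma<1/4$. It holds for $|y|\ge N/8$, since $2\gamma<0.49$. In both cases, $\langle b,w_{t+1}\rangle=0$ and $y$ moves to $y+NF(y)$.

The first step gives $y=N/4$. Now let $y=N/4+\xi$ with $|\xi|\le N/16$. The next three values are $-N/4+\xi_1$, $3N/4+\xi_2$ and $N/4+\xi_3$, where

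$$
\xi_1=\xi+NE\big(\tfrac N4+\xi\big),\qquad
\xi_2=\xi_1-NE\big(\tfrac N4-\xi_1\big),\qquad
\xi_3=\xi_2+NE\big(\tfrac{3N}4+\xi_2\big).
$$

Each correction has size at most $N/100$, so all these values have $|y|\ge N/8$. We check that $|\xi_3|\le N/16$.

- If $|\xi|\le N/32$, this is immediate.
- If $\xi<-N/32$, then $\xi_1<0$. The first correction exceeds the second in size, so $\xi\le\xi_3\le\xi+N/50$.
- If $\xi>N/32$, the positive corrections total at most $2NE(9N/32)$, and the negative one has size at least $NE(7N/32)$. Since $e^{-t}/2\le g(t)\le e^{-t}$ for $t\ge0$, the ratio of these bounds is at most $4e^{-N/32}<1$. So $\xi-N/100\le\xi_3\le\xi$.

By induction, $|y|\ge\eta/16$ for all $t\ge1$. The two margins are $y$ and $-y/2$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Constants here depend only on the norm and the data. Let

$$
I:=\{u\in\operatorname{cone}(x_1,\dots,x_n):\langle u,w_*\rangle=1\}.
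$$

This is a compact segment on which $1\le\|u\|_*\le1/\gamma$. The image under $\Phi$ of any closed subsegment is compact and connected. By (F4), $\Phi(I)$ contains no two opposite directions. So it generates a closed sector $\mathcal D$ of angle less than $\pi$.

All steps, and hence all iterates, lie in $\mathcal D$. Therefore

$$
c_1\Lambda_t\le\|w_t\|\le\Lambda_t,\qquad\text{where }\Lambda_t:=\sum_{k<t}\|w_{k+1}-w_k\| .
$$

Let $\tau\le\infty$ be the first time with $L(w_\tau)\le1/\eta$. For $t<\tau$, some margin is below $\ln\eta$, so $G(w_t)\ge1/(2n\eta)$. Put $\hat r_t:=r_t/\langle r_t,w_*\rangle\in I$. Using $\langle r_t,w_*\rangle\ge\gamma G(w_t)$ and $zg(z)\le1$, we get

$$
\frac\gamma{2n}\le\|w_{t+1}-w_t\|\le\eta,\qquad\langle\hat r_t,w_t\rangle\le\frac{2n\eta}\gamma. \tag{8}
$$

For a unit vector $\hat w\in\mathcal D$, let $J(\hat w):=\{u\in I:\langle u,\hat w\rangle\le1/2\}$. If $u\in J(\hat w)$, then no $v\in\Phi(u)$ is parallel to $\hat w$. Indeed, a positive multiple would give $\langle u,\hat w\rangle=\|u\|_*\ge1$, and a negative multiple lies outside $\mathcal D$.

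By compactness, $|\det(\hat w,v)|\ge c_2>0$ for all such $\hat w$ and $v$. Since $J(\hat w)$ is a segment, connectedness shows that the sign of this determinant depends only on $\hat w$.

Let $K$ be a large constant, and let $t_0$ be the first time with $\Lambda_{t_0}\ge K\eta$. Write $\hat w_t:=w_t/\|w_t\|$. For $t_0\le t<\tau$, (8) gives $\hat r_t\in J(\hat w_t)$. If $t+1<\tau$, it also gives $\hat r_{t+1}\in J(\hat w_t)$. Moreover, $\|\hat w_{t+1}-\hat w_t\|\le2/(c_1K)$. So the three determinants

$$
\det(\hat w_t,v_t),\qquad\det(\hat w_t,v_{t+1}),\qquad\det(\hat w_{t+1},v_{t+1})
$$

have the same sign. Thus $w_t$ rotates in one direction from time $t_0$ to time $\tau$. Each step rotates it by at least

$$
\frac{|\det(w_t,w_{t+1})|}{\|w_t\|_2\|w_{t+1}\|_2}\ge c_3\frac{\Lambda_{t+1}-\Lambda_t}{\Lambda_t}\ge c_3\ln\frac{\Lambda_{t+1}}{\Lambda_t}.
$$

The total rotation is less than $\pi$. Hence $\Lambda_t\le(K+1)e^{\pi/c_3}\eta$ for all $t\le\tau$. The lower bound on the step length in (8) now gives $\tau\le C\eta$. ∎

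## Appendix D. Proof of Corollary 4

The logistic loss satisfies $\ell''\le g\le\ell$. So $\ln g$ and $\ln\ell$ are 1-Lipschitz, and Taylor's theorem gives

$$
L(w+v)\le L(w)+\langle\nabla L(w),v\rangle+\tfrac34G(w)\|v\|^2\qquad\text{for }\|v\|\le1. \tag{9}
$$

Also, $\gamma G\le\|\nabla L\|_*\le G\le\min\{1,L\}$. Since $g=1-e^{-\ell}$,

$$
L(w)\le2G(w)\qquad\text{if }L(w)\le1/n\ \text{ or }\ G(w)\le1/(2n). \tag{10}
$$

**Lemma 12 (Stable phase).** *In any norm, if $L(w_s)\le1/\eta$, then $L(w_t)$ decreases to zero from time $s$ on. If also $\eta\ge n$, then $L(w_{s+t})\le16/(\gamma^2\eta t)$.*

*Proof.* By (9) and induction, $L(w_{t+1})\le L(w_t)-\eta\|r_t\|_*^2/4$ for $t\ge s$. So $G(w_t)\to0$, and $L(w_t)\to0$ by (10). If $\eta\ge n$, then (10) gives $\|r_t\|_*\ge\gamma L(w_t)/2$. Thus $1/L(w_t)$ grows by at least $\gamma^2\eta/16$ per step. ∎

*Proof of Corollary 4.* Consider the first case. For every $\eta\ge1$, some $s\le C\eta$ has $L(w_s)\le1/\eta$. For smooth norms in the plane, this is Theorem 3. For Euclidean norms, it is the phase transition bound of Wu et al. (2024, Theorem 1), with $C$ depending on $n$ and $\gamma$. For $\eta<1$, we can take $s=0$. Lemma 12 gives convergence, and $\eta=T/(2C)$ gives the rate.

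In the second case, take the dataset of Theorem 1 or Theorem 2. For $\eta\ge\eta_0$, the loss is at least a positive constant. For $\eta\le\eta_0$, the 1-Lipschitz continuity of $\ln L$ gives

$$
\frac1{L(w_{t+1})}\le\frac{\exp\big(\eta_0\min\{1,L(w_t)\}\big)}{L(w_t)}\le\frac1{L(w_t)}+e^{\eta_0}.
$$

Hence $L(w_T)\ge1/(2+e^{\eta_0}T)$. ∎

## Appendix E. Proofs of Theorem 5 and Proposition 6

Write $|\cdot|:=\|\cdot\|_2$, $G_t:=G(w_t)$, $s:=\lceil T/2\rceil$ and $S:=\sum_{t<s}G_t$. In both results, $\eta\ge n$.

We use the perceptron argument of Novikoff (1962), in the entropy form that appears in Musat and Boumal (2026). Since $z\le\ln(1/g(z))$, Jensen's inequality gives

$$
\langle r_t,w_t\rangle\le G_t\ln\frac1{G_t},\qquad\sum_{t<s}G_t\ln\frac1{G_t}\le S\ln\frac sS. \tag{11}
$$

*Proof of Theorem 5.* For $v\in\Phi(u)$, we have $|u-v|^2\le|u|^2-\|u\|_*^2\le(1-D^{-2})|u|^2$. So

$$
|\xi_{t+1}|\le(1-\delta)\big(|\xi_t|+\eta|r_t|\big). \tag{12}
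$$

It follows that $|\xi_t|\le\eta(1-\delta)/\delta$ and $\sum_{t<s}|\xi_t|\le\eta S/\delta$. As usual for error feedback, we track $\tilde w_t:=w_t+\xi_t$, which satisfies $\tilde w_{t+1}=\tilde w_t+\eta r_t$.

**The EoS phase.** We have $\langle\tilde w_s,w_*\rangle\ge\gamma\eta S$. Expanding $|\tilde w_{t+1}|^2$ and using (11),

$$
(\gamma\eta S)^2\le|\tilde w_s|^2\le2\eta S\ln(s/S)+2\eta^2S/\delta .
$$

Suppose that $S/s>\delta/(132\eta)$. Then $\ln(s/S)\le5\eta/\delta$, so $S\le12/(\gamma^2\delta)$. This gives $s\le1584\eta/(\gamma\delta)^2<T/2$, a contradiction.

Therefore $4|\xi_t|+128\eta G_t/\delta$ has average at most one over $t<s$. So some $t_0\le T/2$ has $|\xi_{t_0}|\le1/4$ and $G_{t_0}\le\delta/(128\eta)$. Define

$$
H_t:=\frac{\delta|\xi_t|^2}{4\eta},\qquad V_t:=L(\tilde w_t)+H_t .
$$

By (10) and the Lipschitz continuity of $\ln L$, we have $L(\tilde w_{t_0})\le4G_{t_0}$. Hence $V_{t_0}\le\delta/(16\eta)$.

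**The stable phase.** Suppose that $V_t\le\delta/(16\eta)$. Then $|\xi_t|\le1/2$, and $\tilde G:=G(\tilde w_t)\le\delta/(16\eta)$. Since $\ln g$ is 1-Lipschitz,

$$
\tilde G/2\le G_t\le2\tilde G,\qquad|\nabla L(\tilde w_t)+r_t|\le2\tilde G|\xi_t| .
$$

By (9) and Young's inequality,

$$
L(\tilde w_{t+1})\le L(\tilde w_t)-\tfrac{11}{16}\eta|r_t|^2+4\eta\tilde G^2|\xi_t|^2\le L(\tilde w_t)-\tfrac{11}{16}\eta|r_t|^2+\tfrac\delta{16}H_t .
$$

By (12) and convexity of the square, $H_{t+1}\le(1-\delta)H_t+\eta|r_t|^2/4$. Also, $|r_t|\ge\gamma L(\tilde w_t)/4$ by (10), and $\delta\ge16\eta H_t$. Combining these bounds,

$$
V_{t+1}\le V_t-\frac\eta4|r_t|^2-\frac\delta2H_t\le V_t-\frac{\gamma^2\eta}{128}V_t^2 .
$$

By induction, this holds for all $t\ge t_0$. So $V_T\le256/(\gamma^2\eta T)$, and $L(w_T)\le2V_T$ completes the proof. ∎

*Proof of Proposition 6.* The hypothesis gives $|v_t|\le\frac54|r_t|$ and $\langle v_t,w_*\rangle\ge\frac34\gamma G_t$. Let $R:=\max_{t\le s}|w_t|$, so that $R\ge\frac34\gamma\eta S$. Expanding $|w_{t+1}|^2$ and using (11),

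$$
R^2\le2\eta S\ln(s/S)+\tfrac12\gamma\eta SR+2\eta^2S .
$$

The middle term is at most $\frac23R^2$. It follows that $\gamma^2S\le\frac{32}3\big(1+\ln(s/S)/\eta\big)$.

If $S/s>1/(8\eta)$, then $\gamma^2S\le34$ and $s\le272\eta/\gamma^2<T/2$, a contradiction. So some $t_0\le T/2$ has $G_{t_0}\le1/(8\eta)$, and then $L(w_{t_0})\le1/(4\eta)$ by (10).

From that time on, (9) and $\langle r_t,v_t\rangle\ge\frac34|r_t|^2$ give $L(w_{t+1})\le L(w_t)-\eta|r_t|^2/4$. We conclude as in Lemma 12. ∎
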